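# Which edge kernels enforce transitivity? A classification and a sharp stability theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for reciprocal relations encode domain knowledge in an edge kernel, and the ranking kernel is known to encode transitivity. This article determines which other kernels do so, exactly or approximately. If the hypothesis space has dimension at least three, the ranking kernel is the only kernel that enforces strong stochastic transitivity, and its rescalings are the only ones that enforce weak stochastic transitivity. Kernels that merely exclude strict cycles are assembled from rescaled ranking kernels and two-dimensional pieces. The main result concerns stability. If the Gaussian prior of a kernel produces a cyclic triple with probability at most $\varepsilon$, then the kernel lies within distance $O(\log^{-2}(1/\varepsilon))$ of one that produces no cycles, whatever the number of nodes and the dimension. This rate is optimal already in dimension three, whereas in dimension two the rate is polynomial.

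## 1 Introduction

Preferences between products, winning probabilities of players and dominance between species are all reciprocal relations. Waegeman et al. [16] learn such relations with kernels defined on the edges of a graph, so that a relational property is imposed by choosing a kernel. Their reciprocal Kronecker product kernel $K_{\otimes R}^\Phi$ imposes only reciprocity. The ranking kernel $K_{fR}^\Phi$ of Herbrich et al. [10] also imposes strong stochastic transitivity.

This suggests a converse question: which kernels impose transitivity? For a single relation, transitivity is a flexible condition given by inequalities. A kernel has to satisfy these inequalities throughout a linear space, which is far more restrictive. We treat three versions of the question.

- **Every hypothesis is stochastically transitive.** From dimension three on, the kernel is a ranking kernel divided by edge weights. The type of transitivity is reflected in the weights (Theorem 4.2).
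- **No hypothesis contains a strict cycle.** The kernel is a hierarchy of rescaled ranking kernels and planar kernels (Theorem 3.2).
- **A random hypothesis contains few cycles.** The kernel is close to one without cycles, and the worst-case distance has exact order $\log^{-2}(1/\varepsilon)$ (Theorem 2.4).

The logarithm has a geometric cause. Transitive kernels are rigid in three dimensions and flexible in two. A rigid part and a flexible part can be joined across $k$ length scales at the price of exponentially few cycles, while separating them costs about $k^{-2}$. We prove that nothing worse can happen.

## 2 General framework

### 2.1 Notation and basic concepts

Let $V$ be a set of nodes. A *reciprocal edge kernel* is a kernel $K(e,\bar e)=\langle\Phi(e),\Phi(\bar e)\rangle$ on $V^2$ with $\Phi(x,y)=-\Phi(y,x)$. Its hypotheses are the functions $h(x,y)=\langle w,\Phi(x,y)\rangle$, and its *rank* is the dimension of the space they form. We take the ambient Hilbert space to be infinite-dimensional, enlarging it if necessary.

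Throughout, we assume that $\Phi(x,y)\ne0$ for $x\ne y$. The signs of the hypotheses depend only on the *direction field*
$$u(x,y)=\Phi(x,y)/\|\Phi(x,y)\|,\qquad x\neq y.$$
We use the same adjectives for a kernel and its field.

**Definition 2.1.** The *defect* of three distinct nodes $x,y,z$ is the distance from $0$ to the convex hull of $u(x,y),u(y,z),u(z,x)$. A set of nodes is *$\eta$-good* if all its triples have defect at most $\eta$. A field is *acyclic* if all defects vanish.

By separation, a kernel is acyclic exactly when no hypothesis has $h(x,y),h(y,z),h(z,x)>0$. Now let $h$ be the centred Gaussian process with covariance $K$, and let $c(x,y,z)$ be the probability that these three values have the same sign.

**Proposition 2.2.** *Let $\alpha_x$ be the angle between $u(x,y)$ and $u(x,z)$, and define $\alpha_y,\alpha_z$ likewise. Then*
$$c(x,y,z)=\frac{\alpha_x+\alpha_y+\alpha_z-\pi}{2\pi}\ \ge\ \tfrac12\,\mathrm{defect}(x,y,z)^2. \tag{1}$$

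Indeed, by Sheppard's classical formula, $x$ beats both other nodes or loses to both with probability $1-\alpha_x/\pi$. A transitive triple has two such nodes and a cyclic triple has none, which gives the equality. If the defect is $d>0$, some unit vector has inner product at least $d$ with all three directions. In a three-dimensional space containing them, the unit vectors within distance $d$ of it or of its negative produce a cycle. These occupy a fraction $d^2/2$ of the sphere.

For $K^\Phi_{\otimes R}$ with linearly independent node features, the angles in (1) are those of the spherical triangle formed by the normalized features. The cycle probability is then the area of that triangle divided by $2\pi$.

### 2.2 Arbitrary reciprocal kernels

Let $V$ be finite, with positive weights $\mu_x$.

**Definition 2.3.** The *cycle density* and the *distance to acyclicity* are
$$\operatorname{cyc}(V)=\sum_{x,y,z\text{ distinct}}\mu_x\mu_y\mu_z\,c(x,y,z),\qquad
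\operatorname{dist}(V)=\inf_{u'\text{ acyclic}}\ \sum_{x\ne y}\mu_x\mu_y\|u(x,y)-u'(x,y)\|.$$

If the processes of $u$ and $u'$ are driven by the same white noise, they disagree on a pair with probability between $\|u-u'\|/\pi$ and $\|u-u'\|/2$. Thus $\operatorname{dist}$ measures how many comparisons change when the kernel is repaired.

**Theorem 2.4.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$\frac{c}{\log^2(1/\varepsilon)}\ \le\ \sup\{\operatorname{dist}(V):\operatorname{cyc}(V)\le\varepsilon\}\ \le\ \frac{C}{\log^2(1/\varepsilon)}.$$
*The supremum runs over all finite node sets, probability weights and reciprocal edge kernels. The lower bound holds for kernels of rank three with uniform weights.*

The lower bound comes from the example in Section 6. Both bounds are proved in the appendix.

## 3 Special kernels

### 3.1 Acyclic kernels

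A field is *realizable* if there is an injective map $\phi$ such that $u(x,y)$ is the direction of $\phi(x)-\phi(y)$. These are the fields of ranking kernels, and they are acyclic. A field is *planar* if its rank is at most two.

**Definition 3.1.** A node $x$ *splits* a pair $\{y,z\}$ of other nodes by the amount $D(x;y,z)=\|u(x,y)-u(x,z)\|$. It splits a set by the maximum of this amount over pairs in the set. When no amount is mentioned, a positive one is meant. A *module* is a set that no outside node splits. A set $X$ of at least three nodes is *prime* if the field restricted to $X$ has no module $M$ with $2\le|M|<|X|$.

*Substitution* replaces a node by a module that carries a field of its own. The result is acyclic exactly when both ingredients are.

**Theorem 3.2.** *A prime acyclic field on a finite set is planar or realizable. Hence the acyclic fields on finite sets are exactly those obtained by repeated substitution from realizable fields and planar acyclic fields.*

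### 3.2 Planar kernels

In a planar acyclic field, rotating $w$ through half a turn produces a sequence of rankings in which each pair is reversed once. Such a field need not be realizable, as Section 6 illustrates. This extra freedom makes planar kernels much easier to repair.

**Theorem 3.3.** *For planar fields and probability weights, $\operatorname{dist}(V)\le C\operatorname{cyc}(V)^{1/27}$ with an absolute constant $C$.*

The exponent has not been optimized. See the appendix for both proofs.

## 4 Relationships with stochastic transitivity

In [16], a hypothesis $h$ becomes a reciprocal relation through an increasing link that is strictly increasing near zero. Since hypotheses can be scaled, the three usual transitivity conditions hold for all these relations exactly when the following conditions hold.

**Definition 4.1.** A kernel enforces *weak*, *moderate* or *strong* stochastic transitivity if, for every hypothesis, $s=h(x,y)\ge0$ and $t=h(y,z)\ge0$ imply that $h(x,z)$ is at least $0$, $\min(s,t)$ or $\max(s,t)$, respectively.

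**Theorem 4.2.** *Let $V$ be any set and let $K$ have rank at least three. Then $K$ enforces weak stochastic transitivity if and only if*
$$\Phi(x,y)=\frac{\phi(x)-\phi(y)}{d(x,y)}\qquad(x\ne y)$$
*for some feature mapping $\phi$ and some positive symmetric function $d$. In that case:*

1. *$K$ enforces strong stochastic transitivity if and only if $d$ is constant, that is, $K$ is a ranking kernel.*
2. *If no three of the points $\phi(x)$ are collinear, $K$ enforces moderate stochastic transitivity if and only if $d$ is a metric.*

The proof is in the appendix. The non-collinearity assumption holds for every strictly positive definite node kernel.

## 5 Relationships with earlier work

Kernels for intransitive relations were developed in [14, 16] and used as Gaussian priors in [3]. Cebra and Strang [2] show that smooth relations are nearly transitive on concentrated populations.

Theorem 4.2 has close relatives in decision theory. Gilboa and Schmeidler [6] derive a utility representation for a linear family of rankings indexed by a cone, assuming that every four alternatives occur in all 24 orders. O'Callaghan [12] weakens that assumption and adds a prudence axiom. For a full linear space we need only one global rank condition. The quotient of a utility difference by a metric is due to Halff [8], and He and Natenzon [9] characterize the single relations of that form.

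The geometric mechanism, that five edge directions of a tetrahedron determine the sixth, is the classical one behind Desargues' theorem. Sinha [15] describes realizable fields and their limits by conditions on triples and quadruples. Theorem 3.2 describes what the triple conditions alone allow. Its planar pieces are closely related to the allowable sequences of Goodman and Pollack [7]; see [13] for higher-dimensional analogues. Decomposition into modules goes back to Gallai [5].

Theorem 2.4 is a removal lemma. Its closest predecessor is the theorem of Fox and Sudakov [4] that a tournament with cycle density $\varepsilon$ is $O(\sqrt\varepsilon)$-close to a transitive one, which covers rank one. Applied to a kernel of higher rank, that theorem repairs each hypothesis separately and loses the linear structure. We know of no earlier bound that preserves it. Our proof borrows the deletion of light cells from standard removal arguments, and the choice of a cutting radius from region growing [11].

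## 6 A synthetic example

Take $k+3$ nodes of equal weight, with $k\ge 3$, at the points
$$o=0,\qquad t=(0,0,1),\qquad x_j=2^j\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3,\ 0\big)\quad(0\le j\le k).$$
Start from their direction field, and rotate the direction of the single pair $\{x_{k-1},x_k\}$ in the horizontal plane by a small fixed angle $\alpha$.

**Proposition 6.1.** *This field has $\operatorname{cyc}\le C2^{-k}$ and $\operatorname{dist}\ge c\,k^{-2}$.*

The proof in the appendix also shows that the planar field on $\{o,x_{k-2},x_{k-1},x_k\}$ is not realizable, although each of its triples is. It therefore enforces weak stochastic transitivity, so the rank condition in Theorem 4.2 cannot be lowered.

## 7 Conclusion

Beyond dimension two, rescaling the ranking kernel is the only way to encode weak stochastic transitivity in an edge kernel. Excluding only strict cycles adds planar pieces and hierarchies. This description is stable uniformly in the dimension and the number of nodes, with optimal rate $\log^{-2}(1/\varepsilon)$. The constant in the upper bound is large, and the proof is not intended as a practical repair algorithm.

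## Appendix

### A.1 Formal definitions and tools

The letters $c,C$ denote positive absolute constants that may change between occurrences. A *plane* is a linear subspace of dimension at most two. The *height* $H_P(x,y)$ is the distance from $u(x,y)$ to a plane $P$. The *volume* of three vectors is $\|u_1\wedge u_2\wedge u_3\|$. A *frame* is a set of four nodes realized by affinely independent points.

Let $\operatorname{pr}(X)$ be the minimum, over $M\subset X$ with $2\le|M|<|X|$, of the largest amount by which a node of $X\setminus M$ splits $M$. For a quadruple, let $\operatorname{fr}(X)$ be the smaller of $\operatorname{pr}(X)$ and the largest volume of three of its directions.

For unit vectors $e,e'$ and $A,B\ge0$, expanding squares gives
$$\|Ae-Be'\|\ge\tfrac12(A+B)\|e-e'\|. \tag{2}$$
In an acyclic triple,
$$w\text{ splits }\{y,z\}\ \Longrightarrow\ u(y,z)\in\operatorname{cone}\big(u(y,w),u(w,z)\big), \tag{3}$$
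because the coefficient of $u(y,z)$ in a vanishing convex combination cannot be zero. In particular, a prime acyclic triple is realized by a nondegenerate triangle.

In an $\eta$-good triple, take a convex combination of norm at most $\eta$, and let $\lambda$ be the coefficient of $u(y,z)$. By (2), $D(w;y,z)\le4\lambda+2\eta$. Also $\lambda H_P(y,z)\le\max(H_P(w,y),H_P(w,z))+\eta$. Therefore
$$D(w;y,z)\,\big(H_P(y,z)+\eta\big)\le 8\big(\max(H_P(w,y),H_P(w,z))+\eta\big). \tag{4}$$

We also use the following result [1, Corollary 2.6.7].

**Łojasiewicz inequality.** *If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le C_0|f|$ for some $N,C_0>0$.*

### A.2 Proofs

In Lemmas A.1–A.4 the field is acyclic.

**Lemma A.1.** *If affinely independent points $\phi(x),\phi(y),\phi(p),\phi(q)$ realize the five pairs other than $\{x,y\}$, they also realize $\{x,y\}$.*

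*Proof.* By (3), $u(x,y)$ is a nonnegative combination of $\phi(x)-\phi(p)$ and $\phi(p)-\phi(y)$, and likewise with $q$. Affine independence forces the two coefficients to be equal. ∎

**Lemma A.2.** *Let $X$ be prime, with directions spanning a plane $P$. Let $f\notin X$ and $x\in X$ satisfy $u(f,x)\notin P$. Then $X$ or $\{f,x\}$ is a module of $X\cup\{f\}$, or $X\cup\{f\}$ contains a frame.*

*Proof.* Let $N=\{y\in X:u(f,y)\notin P\}$. By (3), no node of $X\setminus N$ splits $N\cup\{f\}$. Thus $N$ is a module of $X$. If $N=\{x\}$, we are done, so let $N=X$.

Whenever $f$ splits $\{y,z\}$, the direction $u(y,z)$ lies in $P\cap\operatorname{cone}(u(y,f),u(f,z))$, which is a single ray. The level sets of $u(f,\cdot)$ are therefore modules of $X$. Unless $X$ is a module, they are singletons. In that case the vectors $u(y,f)$ are positive multiples of one another modulo $P$. Scale them to vectors $\phi(y)$ that agree modulo $P$, and put $\phi(f)=0$. This is a realization of rank three. ∎

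**Lemma A.3.** *A prime quadruple is planar or a frame. Thus a quadruple is a frame exactly when $\operatorname{fr}>0$.*

*Proof.* If it contains a prime triple, apply Lemma A.2. Otherwise each of its four triples has a node that does not split the other two. These four nodes are distinct, because a node that fails to split two pairs makes the other three nodes a module.

At each node, link the two edges that have equal directions. This gives four links among six edges. A cycle of links would follow a triangle, which is impossible because the links come from different triples, or a four-cycle, whose diagonals would be modules. So the links leave two classes of parallel edges, and the quadruple is planar. ∎

**Lemma A.4.** *Let $\phi$ realize a frame $F\subseteq V$. Call a node outside $F$ far if it does not split $F$. The nodes that are not far form a module, and $\phi$ extends to them so that $\phi(x)-\phi(y)\in[0,\infty)\,u(x,y)$.*

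*Proof.* We begin with an observation. Suppose that $u(x,q)=e$ for three nodes $q$ whose directions to another node $y\neq x$ are independent. Two of them, $q$ and $q'$, have $e,u(q,y),u(q',y)$ independent. Applying (3) with $q$ and with $q'$ gives $u(x,y)=e$.

Let $x\notin F$ and $p\in F$. Some face $X\ni p$ of $F$ has a plane of directions that does not contain $u(x,p)$. Let $r$ be the remaining vertex. Lemma A.2 leaves three cases.

- If $x$ does not split $X$, the observation with $y=r$ shows that $x$ is far.
- If $\{x,p\}$ is a module of $X\cup\{x\}$, put $\phi(x)=\phi(p)$. Lemma A.1, with the other two vertices of $X$, handles $\{x,r\}$.
- If $X\cup\{x\}$ is a frame, realize it in agreement with $\phi$ on $X$. Either $\phi(x)=\phi(r)$, or two vertices of $X$ are affinely independent together with $x,r$, and Lemma A.1 applies.

If $x,y\notin F$ have different positions, two vertices of $F$ are affinely independent together with them, so Lemma A.1 handles $\{x,y\}$. Finally, a node with a position has independent directions to three vertices of $F$. The observation shows that no far node splits the set of nodes with positions. ∎

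**Lemma A.5.** *There is a constant $C$ such that the following hold for $0<\tau\le\frac12$ on every $\tau^C$-good set of at most seven nodes.*

(a) *The field is uniformly within $\tau$ of an acyclic field.*

(b) *Let $|X|\in\{3,4\}$, $x\in X$ and $f\notin X$. Suppose that each of the following is at least $\tau$: $\operatorname{pr}(X)$; the volume of $u(f,x)$ with some two directions of $X$; the amount by which $f$ splits $X$; and the amount by which some node of $X\setminus\{x\}$ splits $\{f,x\}$. Then $X\cup\{f\}$ contains a quadruple with $\operatorname{fr}\ge\tau^C$.*

(c) *In a frame with $\operatorname{fr}\ge\tau$, the three directions at each vertex have volume at least $\tau^C$.*

*Proof.* The directions lie in a copy of $\mathbb R^{21}$, so these fields form compact semialgebraic sets. Apply the Łojasiewicz inequality three times. For (a), compare the sum of the defects with the distance to the acyclic fields. For (b), compare the sum of all defects and all values of $\operatorname{fr}$ with the minimum of the four listed quantities; Lemmas A.2 and A.3 give the inclusion of zero sets. For (c), compare the least vertex volume with $\operatorname{fr}$ on the set of acyclic quadruples. ∎

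**Lemma A.6.** *There is a constant $C$ with the following property. Let $T$ be $\omega^C$-good, with $2\le m=|T|\le1/\omega$. Suppose that for every plane $P$, the pairs of height at least $\omega$ form a connected graph on $T$. Then $T$ contains a quadruple with $\operatorname{fr}\ge\omega^C$.*

*Proof.* **Step 1: a pair that every other node splits.** Take a standard Gaussian vector in the span of the directions. With positive probability its norm is at most $2m$ and its inner product with each direction has modulus at least $1/(4m^2)$. Normalizing gives a unit vector $w$ with $|\langle w,u\rangle|\ge1/(8m^3)$ on all pairs. This exceeds every defect, so the signs of $\langle w,u\rangle$ order $T$ linearly. Let $a,b$ be the extremes. Every other node splits $\{a,b\}$ by at least $\sigma=1/(4m^3)$.

**Step 2: a small prime set.** Put $e=u(b,a)$. Choose $t\in[0,\omega/10]$ such that no value $\|u(b,x)-e\|$ lies in $(t,t+\omega/(10m))$. Let
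$$G=\{x\ne b:\|u(b,x)-e\|>t\}.$$
Then $b$ splits every pair with exactly one member in $G$ by at least $\omega/(10m)$.

Take a simple path from $a$ to $b$ whose steps have height at least $\omega$ over $\mathbb Re$. Its penultimate node belongs to $G$, and $a\notin G$. Let $(v,v')$ be the first step such that $v'\in G$, or such that some node of $G$ splits $\{v,v'\}$ by at least $\sigma/(2m)$. Then $v\notin G$ and $v'\neq b$. Summing over the earlier steps shows that
$$\text{every node of }G\text{ splits }\{v,b\}\text{ by at least }\sigma/2. \tag{5}$$
Moreover, $v$ splits $\{b,v'\}$ by at least $0.9\omega$.

Put $\tau_0=\min(\omega/(10m),\sigma/(2m),\omega^2/10)$. If $v'\in G$, then $\operatorname{pr}\{b,v,v'\}\ge\tau_0$. Otherwise $v'$ splits $\{b,v\}$ by at least $0.9\omega$, and some $z\in G$ splits $\{v,v'\}$ by at least $\tau_0$. In $\{b,v,v',z\}$, the splits already listed cover all triples and all pairs except $\{b,z\}$, each by at least $\tau_0$. If $v$ or $v'$ splits that last pair by at least $\tau_0/4$, the quadruple has $\operatorname{pr}\ge\tau_0/4$. If neither does, $b$ splits $\{v,v'\}$ by at least $\tau_0/2$.

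In every case we obtain a set $X\supseteq\{b,v,v'\}$ of three or four nodes with $\operatorname{pr}(X)\ge\tau:=\tau_0/4$.

**Step 3: a frame.** Let $P$ be spanned by $u(v,b)$ and $u(v,v')$. The sine of their angle is at least $\omega/2$. If some pair in $X$ has height at least $\omega/10$, then three directions of $X$ have volume at least $\omega^2/20$. This is impossible for an $\omega^C$-good triple, so $X$ is the required quadruple. Assume from now on that all heights in $X$ are below $\omega/10$.

Take a simple path from $v$ to $b$ with heights at least $\omega$ over $P$. Let $(y,f)$ be its first step such that $f\in X$, or such that some node of $X\setminus\{v\}$ splits $\{y,f\}$ by at least $\tau/(4m)$. Replacing $v$ by $y$ changes each direction of $X$ by at most $\tau/4$. The resulting set $X'$ has $\operatorname{pr}(X')\ge\tau/2$ and heights below $\omega/5$. Hence $f\notin X$. The vectors $u(f,y),u(y,b),u(y,v')$ have volume at least $\omega^2/4$.

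If $f$ splits $X'$ by at least $\omega/10$, apply Lemma A.5(b) to $X'$, $y$ and $f$. Otherwise both $u(f,b)$ and $u(f,v')$ have height at least $0.9\omega$. The first fact gives $f\in G$, so $f$ splits $X$ by at least $\sigma/2$, by (5). The second shows that $v'$ splits $\{f,b\}$ by at least $0.8\omega$. Now apply Lemma A.5(b) to $X$, $b$ and $f$. All thresholds used are at least a fixed power of $\omega$. ∎

*Proof* (**Theorem 3.2**). Suppose that the field is prime and not planar. For each plane $P$, the graph of pairs with $u\notin P$ has an edge, and its components are modules by (3). It is therefore connected. By compactness of the set of planes in the span of the directions, connectivity holds at a common positive height. This covers the other planes too, since projecting a plane onto that span does not increase heights.

Lemmas A.6 and A.3 now provide a frame. In Lemma A.4, primeness excludes far nodes. The fibres of $\phi$ are modules, so $\phi$ is injective. The statement about substitution follows by induction on $|V|$. ∎

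*Proof* (**Theorem 3.3**). Let $\gamma=\operatorname{cyc}(V)>0$ and let $N\ge2$ be an integer. Take equally spaced unit vectors $w_j$, $j\in\mathbb Z/2N$, in the plane. Averaging over rotations, we may assume that none is orthogonal to a direction and that the tournaments $\operatorname{sgn}\langle w_j,u\rangle$, $0\le j<N$, have total cycle density at most $N\gamma$.

Draw a sample $S$ of $n=N^2$ independent nodes, and put
$$X_j(x)=\sum_{p\in S,\ p\ne x}\operatorname{sgn}\langle w_j,u(x,p)\rangle,\qquad \sigma_j(x,y)=\operatorname{sgn}\big(X_j(x)-X_j(y)\big).$$
Call a pair of distinct nodes *wrong* if some $\sigma_j$ is opposite to $\operatorname{sgn}\langle w_j,u\rangle$, and *tied* if some $\sigma_j$ vanishes.

If the $j$th tournament is transitive on $S\cup\{x,y\}$, the pair is not wrong at $j$. It is tied at $j$ only if $x,y\notin S$ are adjacent in that order. By exchangeability this has probability at most $2/(n+2)$. We can therefore fix $S$ so that wrong pairs have mass at most $\beta^2:=CN^7\gamma$ and tied pairs have mass at most $C/N+\beta^2$.

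For each triple of indices, partition $V$ according to $(X_i,X_j,X_k)$. Delete every node that lies in a cell of mass at most $\beta$. The deleted mass is at most $CN^9\beta$.

For surviving nodes $x,y$, any three vectors $w_j$ with $\sigma_j(x,y)>0$ lie in an open half-plane, because the corresponding cells of $x$ and $y$ contain a pair that is not wrong. By Carathéodory's theorem, all such $w_j$ lie in one open half-plane. Those with $\sigma_j<0$ lie in the opposite one.

Suppose that $\sigma(x,y)$ is not identically zero. Let $\sigma'_j$ be the first nonzero term of $\sigma_j,\sigma_{j-1},\dots$. It is positive on exactly $N$ consecutive indices. Let $u'(x,y)$ bisect the corresponding vectors, so that $\operatorname{sgn}\langle w_j,u'\rangle=\sigma'_j$.

This field is acyclic. Otherwise, the unit vectors producing some cycle would form an open arc whose ends lie midway between consecutive $w_j$. That arc would contain some $w_j$, whereas $\sigma'_j$ is a lexicographic comparison and has no cycles. Nodes with identical score vectors, and the deleted nodes, are put back by substitution.

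On surviving pairs that are neither wrong nor tied, $\|u-u'\|\le\pi/N$. Hence $\operatorname{dist}(V)\le C(N^{-1}+N^{25/2}\gamma^{1/2})$. Take $N$ of order $\gamma^{-1/27}$. ∎

*Proof* (**Theorem 4.2**). The displayed form clearly enforces weak transitivity. Conversely, weak transitivity says that $h(x,y),h(y,z),h(z,x)$ cannot all be nonnegative unless all vanish. By Stiemke's alternative, the directions of each triple have a vanishing combination with strictly positive coefficients. Thus, if two of them are parallel, so is the third.

A nontrivial module would then make all directions parallel: first those inside the module and across its boundary, and then the remaining ones. Hence every subset of rank at least two is prime. By Theorem 3.2, a finite subset of rank at least three contains a frame. Lemma A.4, which does not use finiteness, and the primeness of $V$ give a realization of all of $V$. This is the displayed form.

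For the two further claims, write
$$h(x,z)=\alpha h(x,y)+\beta h(y,z),\qquad \alpha=\frac{d(x,y)}{d(x,z)},\quad \beta=\frac{d(y,z)}{d(x,z)}.$$
On a non-collinear triple, $(h(x,y),h(y,z))$ ranges over $\mathbb R^2$. Moderate transitivity then means $\alpha+\beta\ge1$, which is the triangle inequality. Strong transitivity means $\alpha,\beta\ge1$ for every ordering of the triple, so that $d$ is equal on its three sides. Two sides of a collinear triple are compared through a node off its line. Thus $d$ is constant. The converse follows from the same identity. ∎

*Proof* (**Proposition 6.1**). The line through $x_{j-1}$ and $x_j$ has distance $2^j\sqrt{3/28}>2^{j-2}$ from the origin. The triangles formed by these two nodes and any of $o,x_0,\dots,x_{j-2}$ therefore have angles bounded below by an absolute constant. For small $\alpha$, those with $j=k$ remain realizable after the rotation. Only $\{t,x_{k-1},x_k\}$ can have positive defect, and its directions are within $C2^{-k}$ of those of $\{o,x_{k-1},x_k\}$. Formula (1) bounds the cycle density.

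Now suppose that an acyclic $u'$ is within $c_0$ of $u$ on every pair, where the constant $c_0$ is small compared with $\alpha$. We check that $u'$ is prime, using only splits whose amounts under $u$ are bounded below.

The node $o$ splits $\{t,x_i\}$, and it splits $\{x_i,x_j\}$ when $i\not\equiv j\pmod3$. If $i<j$ and $i\equiv j\pmod 3$, then $x_{j-1}$ splits $\{x_i,x_j\}$. Also $x_0$ splits $\{o,t\}$. So a module with at least two nodes contains $o$ and some $x_j$. Since $x_{j\pm1}$ splits $\{o,x_j\}$ and $t$ splits $\{o,x_0\}$, it contains every node.

The nodes $o,t,x_0,x_1$ show that $u'$ is not planar. By Theorem 3.2, it is realizable. The triangles $\{o,x_{k-2},x_{k-1}\}$ and $\{o,x_{k-2},x_k\}$ share a side and were not altered. By the law of sines, they force $u'(x_k,x_{k-1})$ to be within $Cc_0$ of the unrotated direction. This is a contradiction. Hence $\operatorname{dist}\ge c_0/(k+3)^2$. ∎

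It remains to prove the upper bound in Theorem 2.4. The plan is to cut out approximate modules for as long as this is cheap. What remains is nearly planar or nearly realizable, and a potential function bounds the total cost of the cuts.

Fix a large parameter $L$, and put $R=2^{L+7}$ and $A=10^7$. For a subset $M$ of a weighted node set $W$, let $\ell(M)$ be its mass after a heaviest node is removed, and let
$$\operatorname{cut}(M)=\frac1{\mu(M)}\sum_{x\in W\setminus M}\ \sum_{y,z\in M}\mu_x\mu_y\mu_z\,D(x;y,z).$$
Call $M$ *cheap* if $2\le|M|<|W|$ and
$$\operatorname{cut}(M)\le AL^{-2}\min\big(\ell(M),\mu(W\setminus M)\big)^{3/2}.$$

A *chain* from a pair $(a,z)$ to $x$ is a sequence $z=v_0,v_1,\dots,v_j=x$ in $W\setminus\{a\}$. Its *cost* is $\prod_i 10/D(v_i;v_{i-1},a)$. We call $x$ *reachable from $(a,z)$ through $S$* if $x\in\{a,z\}$, or if some chain to $x$ with interior nodes in $S$ costs less than $R$. Each factor is at least five, so such a chain has fewer than $L$ nodes.

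**Lemma A.7.** *Fix $k\ge2$, let $L$ be sufficiently large in terms of $k$, and put $\delta=L^{-k}$. Suppose that $W$ has probability weights and no cheap set. Draw $a,z,x$ and a sample $S$ of $\lceil L\delta^{-4}\rceil$ nodes, all independently. The probability that $a\ne z$ and $x$ is not reachable from $(a,z)$ through $S$ is at most $26\delta$.*

*Proof.* **Step 1: most pairs are split by enough mass.** Let $B(a,z)$ consist of $a$, $z$ and all nodes that split them by at least $1/4$. Call the pair *thin* if $\ell(B(a,z))<\delta$. Then one endpoint has weight below $\delta$, and the nodes of weight below $\delta$ in $B(a,z)$ have total mass below $2\delta$.

Fix $a$, and let $Z$ be the set of nodes of weight below $\delta$ that form a thin pair with $a$. If $\mu(Z)>12\delta$, a union bound gives $z_1,z_2,z_3\in Z$ with $z_j\notin B(a,z_i)$ for $i\ne j$. Then $\|u(z_i,a)+u(z_j,a)\|<1/2$ for all three pairs, which is impossible for unit vectors. Thin pairs therefore have mass at most $24\delta$.

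**Step 2: a radial function.** Fix a pair $(a,z)$ that is not thin. Let $\rho(x)$ be the least cost of a chain to $x$ through $S$, capped at $R$, with $\rho(a)=\rho(z)=1$. Call $(x,y)$ *exceptional* if adding $y$ to $S$ lowers $\rho(x)$.

An optimal chain uses fewer than $L$ of the $|S|+1$ exchangeable sample points. Exceptional pairs thus have expected mass at most $\delta^4$. With probability at least $1-\delta$, their mass is at most $\delta^3$. Fix such an $S$. It suffices to show that $\mu\{\rho=R\}<\delta$, so suppose otherwise.

For $6\le t\le L+6$, put
$$M_t=\{\rho\le2^t\},\qquad \nu(t)=\sum_x\mu_x2^{-|\log_2\rho(x)-t|}.$$
If $x\notin M_t$, $y\in M_t$ and $(x,y)$ is not exceptional, then $D(x;y,a)\le10\rho(y)/\rho(x)$. Hence
$$\operatorname{cut}(M_t)\le20\nu(t)^2+4\delta^3. \tag{6}$$

**Step 3: choosing the radius.** The function $p(t)=\ell(M_t)$ is nondecreasing, and $q(t)=\mu(W\setminus M_t)$ is nonincreasing. Both are at least $\delta$, the first because $B(a,z)\subseteq M_6$. Partition $[6,L+6]$ according to whether $p\le q$ and to the power of two $s$ with $s\le\min(p,q)<2s$. This gives $O(k\log L)$ intervals, at most two for each $s$. Since $2\sum_{i\ge0}2^{-i/4}<13$, one of them satisfies
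$$|J|\ge\max\big(\sqrt L,\ Ls^{1/4}/20\big).$$

Apart from a heaviest one, the nodes with $\log_2\rho$ in the interior of $J$ have mass at most $2s$. This follows from $p<2s$ near the right end of $J$, or from $q<2s$ near its left end. Cut $J$ at the position of that heaviest node and keep the longer part. Averaging over the middle third of this part gives a $t$ with
$$\nu(t)\le35s/|J|+2^{-|J|/6}\le701\,s^{3/4}/L.$$
By (6), $M_t$ is cheap, a contradiction. ∎

**Lemma A.8.** *There is an absolute constant $C_1$ such that the following holds for large $L$. If $W$ has probability weights, no cheap set and $\operatorname{cyc}(W)\le2^{-C_1L}$, then $\operatorname{dist}(W)\le L^{-8}$.*

*Proof.* Put $\eta=2^{-C_1L/4}$ and $\delta=L^{-220}$. By (1), triples with defect above $\eta$ have mass at most $2\eta^2$. Any fixed polynomial number, in $L$, of independent nodes is therefore $\eta$-good except with probability $\eta$.

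**Step 1: the nearly planar case.** Suppose that $\sum_{x\neq y}\mu_x\mu_yH_P(x,y)\le\delta$ for some two-dimensional $P$. Replace each direction, antisymmetrically, by a nearest unit vector in $P$. This costs at most $2\delta$, and by (1) the new cycle density is $O(\delta)$. Theorem 3.3 finishes the proof. Assume from now on that no such plane exists.

**Step 2: many quadruples are nearly frames.** For every plane, the pairs of height at least $\delta/2$ have mass at least $\delta/2$. Put $\theta=(\delta/2)^3$. With probability at least $\theta$, three independent pairs $(a_i,z_i)$ have directions of volume at least $\theta$.

Add a sample $S$ as in Lemma A.7, with parameter $\delta^4$. With probability at least $\theta/2$, the volume bound holds, all drawn nodes form an $\eta$-good set, and all six endpoints are reachable from each of the three pairs. Let $T$ be the union of the endpoints and the corresponding chains. Then $|T|\le12L+6$.

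Given a plane $P$, assign each pair in $T$ the length $1/(H_P+\eta)$, and let $d_P$ be the shortest-path metric. We claim that
$$d_P(a,w)\le10\,d_P(a,v)/D(w;v,a). \tag{7}$$
Take a shortest path from $a$ to $v$. The claim is clear if $w$ lies on it. Otherwise let $\lambda$ be the least length of a pair joining $w$ to the path. Summing (4) along the path gives $D(w;v,a)\le8d_P(a,v)/\lambda$. Now use $d_P(a,w)\le d_P(a,v)+\lambda$ and $D\le2$.

One of the three pairs, say $(a_1,z_1)$, has height at least $\theta/3$. By (7), all six endpoints are within $3R/\theta$ of $a_1$. Applying (7) along the remaining chains puts all of $T$ within $9R^2/\theta$ of $a_1$. Hence the pairs of height at least $\omega=2^{-3L}$ connect $T$.

This holds for every $P$. Lemma A.6 yields a quadruple with $\operatorname{fr}\ge\kappa:=2^{-CL}$, where $C$ does not depend on $C_1$. By a union bound, ordered quadruples with $\operatorname{fr}\ge\kappa$ have mass at least $\beta=\theta/(2(|S|+6)^4)$. This is at least a fixed negative power of $L$.

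**Step 3: coordinates.** Apply Lemma A.7 again, with a parameter below $\beta L^{-10}$ and a fresh sample $S'$. By averaging, we can fix $F=\{p,q,p',q'\}$ with $\operatorname{fr}(F)\ge\kappa$ such that, with probability at least $1-L^{-9}$ over independent $x,y,S'$:

- $F\cup S'\cup\{x,y\}$ is $\eta$-good;
- $x$ and $y$ are reachable from $(p,q)$;
- if $x\ne y$, then $p$ and $q$ are reachable from $(x,y)$.

Put $\phi(p)=0$ and $\phi(q)=u(q,p)$. For $v\in\{p',q'\}$, let $\phi(v)$ be the least-squares intersection of the two lines $\phi(r)+\mathbb Ru(v,r)$ with $r\in\{p,q\}$. For $v\notin F$, use the four lines with $r\in F$. Let $g(v)$ be the least eigenvalue of the normal operator $\sum_{r\in F}(I-u(v,r)u(v,r)^T)$. The map $\phi$ depends only on $F$.

In an acyclic field with $\operatorname{fr}(F)\ge\kappa/2$, this recipe returns the positions of Lemma A.4, and far nodes have $g=0$. By Lemma A.5(c) and the law of sines, the tetrahedron has diameter at most $\kappa^{-C}$, and every line is at distance at least $\kappa^C$ from one of its vertices. So there is $g_0=2^{-CL}$ such that $\|\phi(v)\|\le R^3$ implies $g(v)\ge2g_0$. In the given field, call $v$ *placed* if $v\in F$ or $g(v)\ge g_0$.

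On an $\eta$-good set of at most seven nodes containing $F$, take the acyclic approximation $\tilde u$ of Lemma A.5(a), with its own $\tilde\phi$ and $\tilde g$. At placed nodes, the least-squares systems have data and inverses of norm at most $2^{CL}$, with $C$ independent of $C_1$. Put $\zeta=R^{-2}$. For large $C_1$ we get $\|u-\tilde u\|\le\zeta$ and $|g-\tilde g|\le g_0/2$, as well as $\|\phi-\tilde\phi\|\le\zeta/2$ at placed nodes.

Let $a,v$ be placed, with $\|\phi(a)\|\le2R$, and write $r_a(v)=\|\phi(v)-\phi(a)\|+\zeta$. Suppose that $F\cup\{a,v,w\}$ is $\eta$-good, that $D=D(w;v,a)\ge10/R$, and that $10r_a(v)/D\le5R^2$. Under $\tilde u$, the node $w$ splits $\{a,v\}$ by at least $2D/3$. By Lemma A.4 it is not far, and (2) gives $\|\tilde\phi(w)-\tilde\phi(a)\|\le3r_a(v)/D$. Consequently,
$$w\text{ is placed and }\ r_a(w)\le10\,r_a(v)/D. \tag{8}$$

Assume that the three listed events hold and that $x\ne y$. Iterating (8) along the chains from $(p,q)$ shows that $x$ and $y$ are placed, with positions of norm at most $2R$. Iterating along the chains from $(x,y)$ then gives
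$$1=\|\phi(p)-\phi(q)\|\le2R\,r_x(y).$$
Hence $\|\phi(x)-\phi(y)\|\ge1/(3R)$. Comparison with $\tilde u$ on $F\cup\{x,y\}$ shows that the direction of $\phi(x)-\phi(y)$ is within $O(1/R)$ of $u(x,y)$.

Give the unplaced nodes arbitrary positions, and make $\phi$ injective by an arbitrarily small perturbation. Then $\operatorname{dist}(W)\le2L^{-9}+O(1/R)\le L^{-8}$. ∎

*Proof* (**Theorem 2.4**). The lower bound follows from Proposition 6.1 with $k=\lceil\log_2(C/\varepsilon)\rceil$.

For the upper bound, let $W$ have total mass at most one, and define
$$f_s(W)=\sum_{x\in W}\min(\mu_x,s),\qquad \Psi(W)=\int_0^\infty\big(f_s(W)-\tfrac32s\big)_+\,s^{-1/2}\,ds.$$
Then $\Psi(W)\le2$. If $s\le\ell(W)/2$, then $f_s(W)\ge2s$: either two nodes have weight at least $s$, or $f_s(W)\ge\ell(W)$. Hence
$$\Psi(W)\ge\ell(W)^{3/2}/9. \tag{9}$$

Let $W/M$ be obtained by replacing $M$ with one node of weight $\mu(M)$. Both $f_s(M)$ and $f_s(W/M)$ are at most $f_s(W)$, and their sum is at most $f_s(W)+s$. So the sum of their positive parts in the integral is at most that of $W$, and it is smaller by at least $s/2$ when both are nonzero. Both are nonzero when $2s\le\min(\ell(M),\mu(W\setminus M))$. Therefore
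$$\Psi(W)-\Psi(M)-\Psi(W/M)\ge\tfrac19\min\big(\ell(M),\mu(W\setminus M)\big)^{3/2}. \tag{10}$$

Put $B=2L^{12}2^{C_1L}$. We prove by induction on $|W|$ that
$$\operatorname{dist}(W)\le18AL^{-2}\,\Psi(W)+B\operatorname{cyc}(W). \tag{11}$$

Suppose first that $W$ has a cheap set $M$. Give the new node of $W/M$ the directions of a random member of $M$, drawn according to weight. Substituting a repair of $M$ into a repair of $W/M$ gives
$$\operatorname{dist}(W)\le2\operatorname{cut}(M)+\operatorname{dist}(M)+\mathbb E\operatorname{dist}(W/M).$$
Also $\operatorname{cyc}(M)+\mathbb E\operatorname{cyc}(W/M)\le\operatorname{cyc}(W)$. The induction hypothesis and (10) now give (11).

Suppose next that $W$ has no cheap set and $\ell(W)\le L^{-4}$. Place a heaviest node $z$ at the origin, and place every other node $x$ on the ray of $u(x,z)$, at distinct distances. This realizes all pairs containing $z$. Thus $\operatorname{dist}(W)\le2\ell(W)^2\le2L^{-2}\ell(W)^{3/2}$, and (9) gives (11).

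Finally, suppose that $W$ has no cheap set and $\ell(W)>L^{-4}$. If $B\operatorname{cyc}(W)\ge2$, then (11) is trivial. Otherwise normalize the weights to total mass one. This creates no cheap set, because $\operatorname{cut}$ is homogeneous of degree $2$ in the weights and its threshold has degree $3/2$. Lemma A.8 applies and gives $\operatorname{dist}(W)\le L^{-8}\le L^{-2}\ell(W)^{3/2}$. Again (9) gives (11).

Apply (11) to $V$ with $L=\log_2(1/\varepsilon)/(2C_1)$. We obtain
$$\operatorname{dist}(V)\le36AL^{-2}+2L^{12}\sqrt\varepsilon\le C/\log^2(1/\varepsilon).\qquad∎$$
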